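# A phase transition between particles and data in Lipschitz-regularized generative particle algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative particle algorithm (GPA) of Gu, Birmpa, Pantazis, Rey-Bellet and Katsoulakis moves $M$ particles toward $N$ data points along the gradient of a Lipschitz discriminator. We prove that, with exact discriminators and small time steps, its large-sample behavior has a phase transition at $M\asymp N$. The target lives on a manifold of dimension $k\ge3$ in an ambient space of any dimension. If $M\ll N$, GPA reaches the target from every initial configuration, exponentially fast and up to an explicit error governed by $k$. If $M\gg N$, the discriminator freezes at its initial value, the particles memorize the data, and the divergence stays bounded away from zero for all but exceptional sources, on time intervals of diverging length. The two regimes have different limits even from the same smooth source. The convergence proof rests on a new functional inequality that holds for all particle configurations.

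## 1. Introduction and main results

We study when a generative particle algorithm, run on one fixed data set, learns the distribution behind the data. Gu et al. [1] derived GPA from a gradient flow by replacing source and target with empirical measures and taking Euler steps. They left open the rigorous form of their CFL heuristic, and they asked for functional inequalities suited to targets without densities. We address both questions at the level of the algorithm. We also find that the replacement by empirical measures can change the dynamics completely, depending on the ratio of the two sample sizes.

**Lipschitz-regularized divergences.** Let $f:[0,\infty)\to\mathbb R$ be continuous and superlinear, with $f(1)=0$, and of class $C^2$ with $f''>0$ on $(0,\infty)$. This covers KL and the $\alpha$-divergences with $\alpha>1$. Put $f^*(s)=\sup_{r\ge0}\{rs-f(r)\}$ and $G=(f^*)'$, and let $\Gamma_L$ be the set of $L$-Lipschitz functions on $\mathbb R^d$. For compactly supported $P,Q$, the divergence $D=D_f^{\Gamma_L}$ of [2, 3] satisfies

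$$
D(P\|Q)=\max_{\phi\in\Gamma_L}\Big\{\int\phi\,dP-\int f^*(\phi)\,dQ\Big\}
=\min_{\gamma}\big\{L\,W_1(P,\gamma)+D_f(\gamma\|Q)\big\}. \tag{1}
$$

A maximizer $\phi$ is called a *discriminator*. The minimizing probability measure is $\gamma=G(\phi)Q$, and we call it the *proximal point* of $P$.

**Generative particle algorithm.** Draw $x_1,\dots,x_N$ independently from $Q$, once and for all, and let $\hat Q$ be their empirical measure. Let $P_n$ be the empirical measure of $M$ particles after $n$ steps, and let $\phi_n$ be a discriminator for $(P_n,\hat Q)$. GPA is the iteration

$$
Y^{(i)}_{n+1}=Y^{(i)}_n-\Delta t\,\nabla\phi_n(Y_n^{(i)}). \tag{2}
$$

In [1] the maximization is carried out over neural networks. Here it is exact. An exact discriminator can have a corner at a particle. In that case we use one of its one-sided gradients, drawn according to the Lagrange multipliers of the Lipschitz constraint (Section 2). No noise is added to the particles or the data.

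**The phase transition.** Throughout, $Q=q\,\mathrm{vol}$ has a smooth positive density on a compact connected smooth submanifold $\Sigma\subset\mathbb R^d$ of dimension $k$, with $3\le k\le d$. The manifold may have a boundary.

**Theorem 1 (Phase transition).** *Draw the initial particles independently from a compactly supported source $\mu$, and let $\gamma_\mu$ be the proximal point of $\mu$ relative to $Q$. Take $\Delta t=M^{-4/(3k)}$, let $M,N\to\infty$, and let $n$ depend on $M$ and $N$.*

*(a) If $M/N\to0$ and $n\Delta t\to\infty$, then $D(P_n\|Q)\to0$ in probability.*

*(b) If $M/N\to\infty$ and $n\Delta t=o(M/N)$, then*
$$D(P_n\|Q)\ge D_f(\gamma_\mu\|Q)-o_{\mathbb P}(1).$$
*The constant $D_f(\gamma_\mu\|Q)$ is positive unless $W_1(\mu,Q)=\int\operatorname{dist}(y,\Sigma)\,d\mu$.*

The exception in (b) is the case in which moving each source point to a nearest point of $\Sigma$ already produces $Q$.

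**Main contributions.** The following non-asymptotic results prove and refine Theorem 1.

1. *A rigorous CFL condition.* The explicit scheme dissipates the divergence, up to small errors, when $L\Delta t\ll M^{-1/k}$ and $M\ll N$. The role of the mesh size is played by the spacing of $M$ points on the data manifold (Theorem 2).
2. *A functional inequality for particles.* The dissipation controls the divergence at every configuration in a fixed ball. No density or separation is required of the particles (Theorem 3).
3. *Convergence for $M\ll N$.* GPA converges exponentially from any initialization, up to an error that does not depend on the ambient dimension (Theorem 4). For KL it also tracks the gradient flow as long as that flow is smooth and the Lipschitz constraint is inactive (Theorem 5).
4. *Freezing for $M\gg N$.* This is the regime proposed in [1] as a remedy for memorization. With exact discriminators and small steps, GPA memorizes the data in this regime and is also inconsistent (Theorem 6).

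**Related work.** Statistical estimation of these divergences is studied in [4]. Milne, Bilocq and Nachman [5] analyze descent along $W_1$ critics for sources with a density. Their rate applies until the step exceeds the shortest transport distance.

The closest precedent for Theorem 3 is the Polyak–Łojasiewicz inequality of Mérigot, Santambrogio and Sarrazin [6]. It concerns the $W_2$ loss, a target density on a convex set, and particles that are separated from each other. Convergence results for kernel discriminators, under additional conditions, are given in [7, 8], and long-time bounds for the continuum Sinkhorn flow in [9]. We know of no earlier result exhibiting the transition of Theorem 1.

Several of our tools come from elsewhere. Particle schemes based on a $W_2$ regularization of the entropy appear in [10, 11], and Theorem 5 adapts the relative entropy argument of [11]. Bounding empirical processes through semiconvexity of transport potentials, on the lower-dimensional side, follows [12, 13]. Lemma 2 is a form of affine approximation in the sense of [14].

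## 2. GPA with exact discriminators

**Rays.** Let $y=(y_1,\dots,y_M)$ have empirical measure $P$. By (1),

$$
E(y):=D(P\|\hat Q)=\min_p\Big\{\frac LM\sum_{i,j}p_{ij}|x_j-y_i|+\frac1N\sum_jf\Big(\frac NM\sum_ip_{ij}\Big)\Big\}, \tag{3}
$$

where $p_{ij}\ge0$ and $\sum_jp_{ij}=1$. Fix, measurably in $y$ and the data, a minimizer with at most $M+N$ positive entries. An optimal vertex of the transportation polytope has this property. A pair $(i,j)$ with $p_{ij}>0$ is a *ray*, with direction $e_{ij}=(x_j-y_i)/|x_j-y_i|$. We set $e_{ij}=0$ if $x_j=y_i$.

For any discriminator $\phi$, with $g=G(\phi)$, equality in (1) gives

$$
\phi(y_i)-\phi(x_j)=L|x_j-y_i|\ \text{ on rays},\qquad \frac NM\sum_ip_{ij}=g(x_j). \tag{4}
$$

Hence $\nabla\phi=-Le_{ij}$ in the interior of each ray. The precise form of (2) is

$$
y_i'=y_i+L\Delta t\,e_{iJ_i},\qquad \mathbb P(J_i=j)=p_{ij},\quad J_1,\dots,J_M\text{ independent}. \tag{5}
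$$

If $\phi$ is differentiable at $y_i$ and $y_i$ is not a data point, (5) is exactly (2). We also consider the deterministic *mean rule*, which replaces $e_{iJ_i}$ by $\bar e_i=\sum_jp_{ij}e_{ij}$. Unless stated otherwise, GPA means (5).

**Conventions.** Rescaling space by $L$ reduces all proofs to $L=1$, with step $h=L^2\Delta t$. We assume $h\le1$. Theorems 1, 4, 5 and 6 are stated in the original units.

Extend $\Sigma$ to a slightly larger manifold $\Sigma'$ without boundary. Write $\Pi_z$ for the projection onto its tangent space $T_z$, and $\nabla_\Sigma$ for the tangential gradient. We use the following standard facts.

- **(G1)** $\mathrm{vol}(\Sigma'\cap B(x,s))\le Cs^k$ for all balls, and $Q(B(z,s))\ge cs^k$ for $z\in\Sigma$, $s\le1$.
- **(G2)** On $\Sigma'$, $\|\Pi_z-\Pi_{z'}\|\le C|z-z'|$ and $\operatorname{dist}(z',z+T_z)\le C|z-z'|^2$. For $z,z'\in\Sigma$ and $\sigma\in[0,1]$, $\operatorname{dist}(z+\sigma(z'-z),\Sigma)\le C\sigma|z-z'|^2$. For $v\in T_z$ with $|v|\le c\operatorname{dist}(z,\partial\Sigma)$, $\operatorname{dist}(z+v,\Sigma)\le C|v|^2$.
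- **(G3)** The interiors of finitely many bi-Lipschitz $C^2$ charts $\Theta:[0,1]^k\to\Sigma'$ cover $\Sigma$. For each $a>0$, any two points of $\Sigma$ lie within $a$ of the ends of a curve in $\Sigma$ of length at most $C_a$ that keeps distance $c_a$ from $\partial\Sigma$.
- **(G4)** Let $\mathcal Lu=q^{-1}\operatorname{div}(q\nabla_\Sigma u)$. If $F$ is Lipschitz and $\int F\,dQ=0$, the Neumann problem $-\mathcal Lu=F$ has a solution whose gradient has supremum and Lipschitz constant at most $C\operatorname{Lip}F$. Moreover $\int|\nabla_\Sigma u|^2dQ\le C\int F^2dQ$. These are the Schauder and Poincaré estimates.

Unless stated otherwise, $C$ and $c$ depend only on $f$, $L$, $k$, $\operatorname{diam}\Sigma$, $\|\log q\|_{C^1}$ and the bounds in (G1)–(G4). They have no further dependence on $d$.

**Elementary bounds.** With the convention $a/|a|=0$ at $a=0$,

$$
|a+u|\le|a|+\frac a{|a|}\cdot u+\min\Big\{2|u|,\frac{|u|^2}{2|a|}\Big\}. \tag{6}
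$$

Since $g$ has mean one, $\min_\Sigma\phi\le f'(1)\le\max_\Sigma\phi$. Thus on $\Sigma$ we have $g\le C$, and $f^*(\phi)$ is $C$-Lipschitz. The same holds for discriminators relative to $Q$, so

$$
|D(P\|\hat Q)-D(P'\|Q)|\le W_1(P,P')+C\,W_1(\hat Q,Q). \tag{7}
$$

Place the origin on $\Sigma$ and let $R_*=2\operatorname{diam}\Sigma+3$. If $|y_i|\ge R_*-1$, then $y_i\cdot e_{ij}\le-\frac{\sqrt3}2|y_i|$, and so $|y_i'|\le|y_i|-h/2$ under either rule. Particles that start within distance $R$ of $\Sigma$ therefore stay bounded, and they lie in $B_*=\bar B(0,R_*)$ once $nh\ge2R$.

**From the data to the manifold.** Through Section 5 we assume $M\le N$ and put

$$\delta=M^{-1/k},\qquad\varepsilon=(M/N)^{1/(k+2)},\qquad r=\varepsilon\delta .$$

Partition $\Sigma$ into at most $Cr^{-k}$ sets $A$ of diameter at most $r$, and set $\hat\varepsilon=\varepsilon+\sum_A|\hat Q(A)-Q(A)|$. By Cauchy–Schwarz,

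$$\mathbb E\hat\varepsilon\le\varepsilon+C(r^kN)^{-1/2}\le C\varepsilon.$$

Matching mass within each set gives a coupling $\omega$ of $\hat Q$ and $Q$ with $\omega(|x-z|>r)\le\hat\varepsilon$. In particular $W_1(\hat Q,Q)\le C\hat\varepsilon$.

Choose $i$ uniformly, then $x=x_j$ with probability $p_{ij}$, then $z$ according to $\omega(\cdot\,|\,x)$. Let $m$ be the law of $(i,x,z)$, and let $\langle\cdot\rangle$ denote integration against $m$. Under $m$ we write $y=y_i$ and $e=e_{ij}$. By (4), $(x,z)$ has law $g(x)\,\omega(dx,dz)$, so the law of $z$ is at most $CQ$.

Because $f^*$ is nondecreasing, replacing $\phi$ by $\max_i\{\phi(y_i)-|\cdot-y_i|\}$ gives another discriminator. We use this one. The next lemma is where $M\ll N$ enters (proof in SM1).

**Lemma 1.** *For every configuration,*

$$
\langle|x-z|\rangle+\big\langle|\nabla_\Sigma\phi(z)+\Pi_ze|\big\rangle\le C\hat\varepsilon,
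\qquad
\big\langle\min\{1,h/|x-y|\}\big\rangle\le C(h/\delta+\hat\varepsilon). \tag{8}
$$

*Let $\xi$ be a tangent field on $\Sigma$ with supremum and Lipschitz constant at most $K$. If $\xi$ vanishes on $\{g<1/2\}$, or if $f=f_{\rm KL}$, then*

$$
\Big|\langle\xi(x)\cdot e\rangle+\int g\,\xi\cdot\nabla_\Sigma\phi\,dQ\Big|\le CK\hat\varepsilon. \tag{9}
$$

## 3. Numerical stability and dissipation

Fix $\ell>0$. Call a ray *long* if its length exceeds $\ell$, and *short* otherwise. Define

$$
\theta_i=\sum_{j\text{ long}}p_{ij},\qquad b_i=\sum_{j\text{ long}}p_{ij}e_{ij},\qquad
I_\ell=\frac1M\sum_i\big(|\bar e_i|^2+\theta_i^2-|b_i|^2\big).
$$

The first term of $I_\ell$ is the kinetic energy of the mean velocities. The term $\theta_i^2-|b_i|^2\ge0$ detects a particle that is pulled in different directions by distant data. Put

$$\kappa_M=M^{-1/2}\ \ (k=3),\qquad \kappa_M=M^{-1/2}\log(eM)\ \ (k=4),\qquad \kappa_M=M^{-2/k}\ \ (k\ge5).$$

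**Theorem 2 (Discrete dissipation).** *Condition on the data and on $y$. Under either rule,*

$$
\mathbb E\,E(y')\le E(y)-\frac hM\sum_i|\bar e_i|^2+Ch\Big(\frac h\delta+\hat\varepsilon\Big). \tag{10}
$$

*Under rule (5), for $2h\le\ell\le1$,*

$$
\mathbb E\,E(y')\le E(y)-hI_\ell+Ch\Big(\frac h\delta+\hat\varepsilon\Big)+\frac{C\kappa_M}\ell. \tag{11}
$$

*Proof.* For (10), use $p$ as a competitor in (3) for $y'$ and apply (6) and (8).

For (11) we reassign the long rays. If $(i,J_i)$ is short, set $p'_{ij}=p_{ij}$ for all $j$. If it is long, keep the weights of the short rays and put the entire long weight $\theta_i$ on $J_i$. Then

$$
\mathbb Ep'_{ij}=p_{ij},\qquad \mathbb E\sum_jp'_{ij}\,e_{ij}\cdot e_{iJ_i}=|\bar e_i|^2+\theta_i^2-|b_i|^2. \tag{12}
$$

Let $\phi'$ be a discriminator for $y'$. Let $c_\ell(v)=|v|$ for $|v|\ge\ell/2$ and $c_\ell(v)=|v|^2/\ell+\ell/4$ otherwise, and put

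$$u(x)=\max_i\{\phi'(y_i')-c_\ell(x-y_i')\}.$$

Since $c_\ell\ge|\cdot|$, we have $u\le\phi'$. On a long ray $|x_j-y_i'|\ge\ell/2$, so $\phi'(y_i')\le u(x_j)+|x_j-y_i'|$. On a short ray we use $\phi'(y_i')\le\phi'(x_j)+|x_j-y_i'|$. Averaging with the weights $p'$ gives

$$
\frac1M\sum_i\phi'(y_i')\le\frac1M\sum_{i,j}p'_{ij}|x_j-y_i'|+\int g\phi'\,d\hat Q+\Xi(u),
\qquad \Xi(u)=\frac1M\sum_{i,j}(p'_{ij}-p_{ij})u(x_j).
$$

Young's inequality $g\phi'-f^*(\phi')\le f(g)$ now yields

$$
E(y')\le\frac1M\sum_{i,j}p'_{ij}|x_j-y_i'|+\int f(g)\,d\hat Q+\Xi(u).
$$

By (6), (8) and (12), it remains to prove $\mathbb E\,\Xi(u)\le C\kappa_M/\ell$.

The functional $\Xi$ vanishes on constants, so we may assume $u(0)=0$. The function $c_\ell$ is 1-Lipschitz with Hessian at most $2/\ell$. Hence in each chart $\ell\,u\circ\Theta+C|\cdot|^2$ is convex, bounded by $C$ and $C$-Lipschitz. By Bronshtein's theorem [15], the class of such functions on a $k$-cube has metric entropy at most $Cs^{-k/2}$ at scale $s$ in the uniform norm.

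For fixed $v$, $\Xi(v)$ is an average of $M$ independent centered terms, each bounded by $2\|v\|_\infty$. Hoeffding's inequality and Dudley's chaining bound, stopped at scale $a$, therefore give

$$
\ell\,\mathbb E\,\Xi(u)\le C\inf_{0<a\le1}\Big\{a+M^{-1/2}\int_a^Cs^{-k/4}\,ds\Big\}\le C\kappa_M.\qquad\square
$$

## 4. A functional inequality for particles

**Theorem 3 (Dissipation controls the divergence).** *For every data set of distinct points in $\Sigma$, every $y\in B_*^M$ and every $\ell\in[\delta,1]$,*

$$E(y)\le C\,(I_\ell+\ell+\hat\varepsilon).$$

**Remark 1.** The difficulty is a particle that rests on $\Sigma$, held in place by nearby data, while part of its mass is assigned far away. Such a particle contributes to $E$ but may contribute nothing to $I_\ell$. We first show that few long rays end where $\phi$ is close to its maximum. We then show that this region is all of $\Sigma$ when the dissipation is small.

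Put $\eta=I_\ell+\ell+\hat\varepsilon$. Call a triple $(i,x,z)$ *exceptional* if $|x-z|>r$ or $|\nabla_\Sigma\phi(z)+\Pi_ze|>1/8$. Call particle $i$ *regular* if

$$|\bar e_i|\le\tfrac14,\qquad\theta_i\le\tfrac34,\qquad m(\text{exceptional}\mid i)\le\tfrac1{12}.$$

If $|\bar e_i|\le1/4$ and $\theta_i>3/4$, then $|b_i|\le1/2$ and $\theta_i^2-|b_i|^2\ge5/16$. Together with Lemma 1 this gives

$$
P(\text{irregular particles})\le C\eta. \tag{13}
$$

A regular particle lies within $\ell$ of $\Sigma$. Given such a particle, $|z-y|\le2\ell$ with probability at least $1/4-1/12$. The law of $z$ is at most $CQ$, so

$$
P(\text{regular particles in a ball of radius }s)\le Cs^k\qquad(s\ge\ell). \tag{14}
$$

We need the following quantitative form of Rademacher's theorem (proof in SM2).

**Lemma 2.** *For $\beta\in(0,1)$ there is $\sigma_0=\sigma_0(\beta,k)>0$ with the following property. For every 1-Lipschitz $u:\mathbb R^k\to\mathbb R$ there is $\sigma\in[\sigma_0,\beta]$ such that, for all $w\in B(0,1)$ outside a set of measure at most $\beta$, $u$ is within $\beta\sigma$ of an affine function on $B(w,\sigma)$. One of these affine functions has slope at least $\frac13\operatorname{osc}_{B(0,1)}u-\beta$.*

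**Lemma 3 (Few regular particles on a steep slope).** *There is $\beta_0>0$ such that the following holds. Let $\beta\le\beta_0$, $S\le1$ and $s=\beta S\ge\ell$. Suppose $w\in\mathbb R^d$, $z_0\in\Sigma$ and a unit vector $v$ satisfy*

$$|w-z_0|\le s,\qquad|v-\Pi_{z_0}v|\le\beta,\qquad\phi(w-Sv)-\phi(w+Sv)\ge(2-14\beta^2)S.$$

*Then the regular particles in $B(z_0,4s)$ have total mass at most $C\beta s^k$.*

*Proof.* The function $\phi$ drops by at least $(1-14\beta^2)S$ on each half of the segment. Comparing $\phi(x)$ with $\phi(w\pm Sv)$ and using (6) shows that

$$F(x):=\phi(x)-\phi(w)+v\cdot(x-w)\quad\text{satisfies}\quad|F|\le C\beta s\ \text{ on }B(z_0,7s).$$

On $\Sigma'$ we have $0\le1+v\cdot\nabla_\Sigma\phi=\Pi v\cdot\nabla_\Sigma F+|v-\Pi v|^2$. Multiply by a cutoff equal to one on $B(z_0,6s)$ and supported in $B(z_0,7s)$, and integrate by parts. This gives

$$
\int_{\Sigma'\cap B(z_0,6s)}(1+v\cdot\nabla_\Sigma\phi)\,d\mathrm{vol}\le C\beta s^k. \tag{15}
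$$

Let $y_i\in B(z_0,4s)$ be regular. Since $v\cdot\bar e_i\le1/4$, its rays with $v\cdot e\le1/2$ have total weight at least $1/6$. These rays are shorter than $s$. Indeed, a ray of length at least $s$ satisfies

$$s=\phi(y_i)-\phi(y_i+se)\le s\,v\cdot e+C\beta s .$$

After discarding exceptional triples, weight at least $1/12$ remains. For the remaining triples, $z\in B(z_0,6s)$ and

$$1+v\cdot\nabla_\Sigma\phi(z)\ge1-\tfrac12-|v-\Pi_zv|-\tfrac18\ge\tfrac14.$$

The claim follows from (15), because the law of $z$ is at most $CQ$. $\square$

Let $\phi_*=\max_\Sigma\phi$ and $U=\{x\in\Sigma:\phi(x)\ge\phi_*-r_0\}$. We always take $r_0\le\min\{1/2,\,f'(1)-f'(1/2)\}$, so that $g\ge1/2$ on $U$.

**Lemma 4 (Rays ending in $U$ are short on average).** *If the constant $r_0$ is small enough, then $\langle|x-y|\,\mathbf 1_{x\in U}\rangle\le C\eta$.*

*Proof.* Put $\lambda(t)=m(x\in U,\ |x-y|>t)$. Let $\mathcal S_t$ be the set of regular particles having a ray longer than $t$ that ends in $U$. By (13),

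$$\lambda(t)\le P(\mathcal S_t)+C\eta .$$

We will find a constant $b\in(0,1/2)$ such that

$$
\lambda(t)\le b^2\lambda(bt)+C\eta\qquad\text{for all }t\ge\ell/r_0. \tag{16}
$$

We may assume $\ell\le r_0$, since otherwise the lemma is trivial. By (4), the rays defining $\mathcal S_t$ have length at most $r_0+\ell\le2r_0$. It therefore suffices to treat $\ell/r_0\le t\le2r_0$.

For such a ray, starting at $y$ with direction $e$, and for any $z_0\in\Sigma\cap B(y,3t)$, (G2) gives

$$
|e-\Pi_{z_0}e|\le Cr_0,\qquad \operatorname{dist}(y,z_0+T_{z_0})+\operatorname{dist}(y+te/2,\Sigma)\le Cr_0t. \tag{17}
$$

Choose a maximal $2t$-separated family in $\mathcal S_t$, and let $\nu$ be its cardinality. We fix $b$ first, then a parameter $\beta$, and then $r_0$. In Steps 1 and 2, constants without a subscript are independent of all three.

*Step 1: each member of the family forces other long rays.* Let $y_0$ be a member, with ray direction $e_0$. Put $w=y_0+te_0/2$, $S=t/2$ and $s=bS$, and let $z_0\in\Sigma$ be nearest to $w$. For small $r_0$, (4) and (17) allow us to apply Lemma 3 with parameter $b$. The regular particles in $B(z_0,4s)$ thus have mass at most $Cbs^k$.

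On the other hand, $\omega(z\in B(z_0,s))\ge cs^k$. If $z\in B(z_0,s)$ and $|x-z|\le r$, then $|x-w|\le3s$. Since $\phi(w)\ge\phi_*-r_0+t/2$, such an $x$ lies in $U$ when $b\le1/3$. In particular $g(x)\ge1/2$. A ray ending at this $x$ either is longer than $2s=bt$ or starts in $B(z_0,4s)$.

Let $\mathcal A$ be the event that $i$ is irregular, or that $x\in U$ and $|x-y|>bt$. We obtain

$$
cs^k\le\omega\big(z\in B(z_0,s),\,|x-z|>r\big)+2\,m\big(z\in B(z_0,s),\,\mathcal A\big)+Cbs^k.
$$

Fix $b$ so small that the last term can be absorbed on the left. The balls $B(z_0,s)\subset B(y_0,t)$ are disjoint for different members. Summing over the family gives

$$
\nu\,t^k\le C_b\big(\lambda(bt)+\eta\big). \tag{18}
$$

*Step 2: $\mathcal S_t$ has small density.* We claim that, for any small $\beta$ and then $r_0$ small enough,

$$
P\big(\mathcal S_t\cap\bar B(y_0,2t)\big)\le C\beta t^k\qquad(y_0\in\mathcal S_t). \tag{19}
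$$

Take $z_1\in\Sigma$ nearest to $y_0$ and let $H=z_1+T_{z_1}$. Apply Lemma 2 with parameter $\beta^2$ to $\phi|_H$, rescaled from the disc of radius $4t$ around $z_1$. We get a scale $S\in[2\sigma_0t,\,t]$ and a set $\mathcal N$ of measure at most $C\beta^2t^k$. Around each point of the disc outside $\mathcal N$, $\phi|_H$ is within $2\beta^2S$ of an affine function on a disc of radius $2S$.

By (17), we can choose $r_0$ so small that three things hold. First, $\ell\le\beta^2S$. Second, each particle $y$ counted in (19) is within $\beta^2S$ of its projection $\bar y$ onto $H$. Third, its ray direction is within $\beta^2$ of a unit vector $v\in T_{z_1}$.

Tile $H$ by cubes of diameter $s=\beta S$, and assign $y$ to the cube containing $\bar y$. By (14), the cubes contained in $\mathcal N$ receive total mass at most $C\beta^2t^k$.

Consider any other cube that receives a particle $y$. The ray of $y$ gives

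$$\phi(\bar y)-\phi(\bar y+Sv)\ge(1-3\beta^2)S,$$

while the affine approximation gives

$$|\phi(\bar y+Sv)+\phi(\bar y-Sv)-2\phi(\bar y)|\le8\beta^2S.$$

Hence $\phi(\bar y-Sv)-\phi(\bar y+Sv)\ge(2-14\beta^2)S$. Let $z_0\in\Sigma$ be nearest to $y$. Then $|\bar y-z_0|\le s$ and $|v-\Pi_{z_0}v|\le Cr_0\le\beta$. All particles assigned to the cube lie in $B(z_0,4s)$, so Lemma 3 bounds their mass by $C\beta s^k$. At most $C(t/s)^k$ cubes receive particles, and (19) follows.

*Step 3: iteration.* By maximality of the family, (18) and (19) give $P(\mathcal S_t)\le CC_b\beta(\lambda(bt)+\eta)$. Choosing $\beta$ with $CC_b\beta\le b^2$ proves (16).

Iterate (16) until the argument falls below $\ell/r_0$. Since $\lambda\le1$, this gives

$$\lambda(t)\le C\eta+\min\{1,(\ell/(r_0t))^2\}.$$

Integrating over $0\le t\le2R_*$ proves the lemma. $\square$

From now on $r_0$ is fixed, and constants may depend on it.

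**Lemma 5 (The set $U$ is everything).** *There is $\eta_0>0$ such that $\eta\le\eta_0$ implies $U=\Sigma$.*

*Proof.* Suppose $U\ne\Sigma$. By (G3) there is a curve of length at most $C$, at distance at least $c$ from $\partial\Sigma$, that starts in $\{\phi\ge\phi_*-r_0/4\}$ and ends when it first meets $\{\phi=\phi_*-r_0/2\}$. Cut it into at most $C/t$ arcs of length less than $t$. On one of these arcs, starting at $z_0$ say, $\phi$ drops by at least $ct$.

Let $H=z_0+T_{z_0}$. For small $t$, (G2) shows that $\phi|_H$ has oscillation at least $ct$ on the disc of radius $t$ around $z_0$. Apply Lemma 2 with a small parameter $\beta$. It gives a point $w$ in that disc, a radius $S\in[\sigma_0t,\beta t]$, and an affine function $A$ on $\mathbb R^d$ with gradient $v\in T_{z_0}$, such that

$$c\le|v|\le2,\qquad|\phi-A|\le\beta S\ \text{ on }H\cap B(w,S).$$

Here and below, $c$ and $C$ do not depend on $\beta$ or $t$.

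Given $\beta$, fix $t\le\min\{\beta,r_0/8\}$ with $Ct^2\le\beta\sigma_0t$, and assume $\ell\le\beta\sigma_0t$. Then $w$ is within $\beta S$ of $\Sigma$. The points of $\Sigma$ and the regular particles in $B(w,S/2)$ are within $2\beta S$ of $H$. At every point of $B(w,S)$ within $2\beta S$ of $H$ we have $|\phi-A|\le3\beta S$. Finally, $\phi\ge\phi_*-3r_0/4$ on $B(w,S)$.

Let $\zeta$ be a cutoff equal to one on $B(w,S/8)$, supported in $B(w,S/4)$, with $|\nabla\zeta|\le C/S$. Consider a ray that starts at a regular particle $y\in\operatorname{supp}\zeta$ and ends outside $U$. By (4) its length is at least $r_0/4$. By (4) and (6),

$$
\tfrac S8|v|^2-6\beta S\le\phi(y+\tfrac S8v)-\phi(y)\le-\tfrac S8\,v\cdot e+CS^2 .
$$

For small $\beta$, such rays therefore have $-v\cdot e\ge0$.

Use this fact for rays ending outside $U$, (13) for irregular particles, and Lemma 4 for rays ending in $U$. We get

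$$
2\sqrt{I_\ell}\ge-\langle\zeta(y)\,v\cdot e\rangle\ge-\langle\zeta(x)\,v\cdot e\rangle-C\eta/S .
$$

On $\Sigma\cap\operatorname{supp}\zeta$ we have $|v-\Pi v|\le C\beta$. Also $\langle\zeta(x)\rangle\le CS^k+C\hat\varepsilon/S$. Applying (9) to $\xi=\zeta\,\Pi v$ gives

$$
2\sqrt{I_\ell}\ge\int\zeta g\,|\Pi v|^2dQ+\int\zeta g\,\Pi v\cdot\nabla_\Sigma(\phi-A)\,dQ-C\beta S^k-C\eta/S.
$$

The first integral is at least $cS^k$. After integration by parts, the second is at most $C\beta S^k$ in absolute value. Fixing $\beta$ small, we conclude that $cS^k\le2\sqrt\eta+C\eta/S$. Since $S\ge\sigma_0t$, this is impossible for small $\eta$. $\square$

*Proof of Theorem 3.* We have $E\le C$ on $B_*^M$, so we may assume $\eta\le\eta_0$. By Lemmas 4 and 5,

$$\langle|x-y|\rangle\le C\eta,\qquad\tfrac12\le g\le C\ \text{ on }\Sigma.$$

Let $V=\operatorname{Var}_Qf^*(\phi)$. Apply (G4) to $F=f^*(\phi)-\int f^*(\phi)\,dQ$, and extend $\xi=\nabla_\Sigma u$ to a $C$-Lipschitz field on $\mathbb R^d$ by Kirszbraun's theorem. Then

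$$\int|\xi|^2dP\le\langle|\xi(z)|^2\rangle+C\eta\le C(V+\eta).$$

Integration by parts and (9) give

$$
V=\int g\,\xi\cdot\nabla_\Sigma\phi\,dQ\le-\frac1M\sum_i\xi(y_i)\cdot\bar e_i+C\eta\le C\sqrt{\eta(V+\eta)}+C\eta .
$$

Hence $V\le C\eta$. On the range of $\phi|_\Sigma$, $G$ is a Lipschitz function of $f^*$. Also $g$ is $C$-Lipschitz on $\Sigma$ and $\int g\,d\hat Q=1$. Thus

$$\int f(g)\,d\hat Q\le C\operatorname{Var}_{\hat Q}g\le C(V+\hat\varepsilon)\le C\eta .$$

By (3) and (4), $E(y)=\langle|x-y|\rangle+\int f(g)\,d\hat Q\le C\eta$. $\square$

## 5. Convergence when the data outnumber the particles

**Theorem 4 (Global convergence).** *Let $M\le N$, and let the initial particles be any points within distance $R$ of $\Sigma$. For $t=n\Delta t\ge2R/L$,*

$$
\mathbb E\,D(P_n\|Q)\le C\Big[e^{-c(t-2R/L)}+\Delta t\,M^{1/k}+\Big(\frac{\kappa_M}{\Delta t}\Big)^{1/2}+\Big(\frac MN\Big)^{1/(k+2)}\Big].
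$$

*The constants do not depend on $R$, $d$ or the initial configuration.*

*Proof.* After time $2R/L$ the rescaled particles lie in $B_*$, where the divergence is at most $C$. Put $\ell=(\kappa_M/h)^{1/2}$. We may assume $2h\le\delta$ and $\ell\le1$, since otherwise the bound is trivial. As $\kappa_M\ge\delta^2$, we have $\ell\ge\delta\ge2h$.

Theorems 2 and 3 now give

$$
\mathbb E\,E(Y_{n+1})\le(1-ch)\,\mathbb E\,E(Y_n)+Ch\,(h/\delta+\ell+\varepsilon).
$$

Iterate this inequality and apply (7). $\square$

**Remark 2.** The error floor vanishes whenever $M=o(N)$ and $\kappa_M\ll\Delta t\ll M^{-1/k}$. There is no logarithmic loss in the first condition. For $k\ge5$, the choices $M\asymp N^{3k/(4k+2)}$ and $\Delta t=M^{-4/(3k)}$ give expected divergence $O(N^{-1/(4k+2)})$ at time $2R/L+O(\log N)$. We do not claim that this exponent is optimal.

We next identify the trajectory. Take $f=f_{\rm KL}$. Let $\rho_t=e^{\psi_t}Q$, $0\le t\le T$, be probability measures forming a smooth solution of the Fokker–Planck equation on $\Sigma$:

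$$
\partial_t\psi=\mathcal L\psi+|\nabla_\Sigma\psi|^2,\qquad\text{with Neumann boundary conditions}. \tag{20}
$$

Assume that $\psi_t$ is $L'$-Lipschitz for the Euclidean distance, for some $L'<L$ and all $t\le T$. Then $1+\psi_t$ extends to a discriminator for $(\rho_t,Q)$, and $\rho_t$ solves the gradient flow equation of [1] with tangential velocity. Examples are $\rho_t=(1+ae^{-\lambda t}u)Q$, where $u$ is a Neumann eigenfunction with $-\mathcal Lu=\lambda u$, $\lambda>0$, and $a$ is small.

**Theorem 5 (Consistency with the gradient flow).** *Let $M\le N$ and let the initial particles be given in a fixed ball. Under rule (5) or the mean rule, for $n\Delta t\le T$,*

$$
\mathbb E\,W_1(P_n,\rho_{n\Delta t})^2\le C\big[W_1(P_0,\rho_0)+\Delta t\,M^{1/k}+(M/N)^{1/(k+2)}\big].
$$

*Here $C$ may also depend on $T$, $\psi$, $d$ and the ball.*

*Proof.* Extend $\psi$ smoothly to $[0,T]\times\mathbb R^d$ so that $\nabla\psi_t$ is tangent on $\Sigma$ and

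$$\psi_t(y)-\psi_t(x)\le(1-c)|y-x|\qquad(x\in\Sigma,\ y\in\mathbb R^d).$$

In a thin tube around $\Sigma$, this is achieved by extending $\psi$ to $\Sigma'$ and composing with the nearest-point projection. Outside a thinner tube, a slightly mollified McShane extension works. A partition of unity joins the two and preserves the inequality.

At time $t=nh$ put $B_n=E(Y_n)-\int\psi_t\,dP_n$ and $W=\langle|x-y|\rangle$. Let $\hat\rho$ be the normalization of $e^{\psi_t}\hat Q$. The normalizing constant is $1+O(\hat\varepsilon)$ and is bounded below. By (3),

$$
cW+D_{\rm KL}(g\hat Q\,\|\,\hat\rho)\le B_n+C\hat\varepsilon. \tag{21}
$$

Combine (10), Taylor's formula for $\psi$, and $-|\bar e_i|^2-\nabla\psi\cdot\bar e_i\le\nabla\psi\cdot\bar e_i+|\nabla\psi|^2$. Conditionally on the data and on $Y_n$,

$$
\frac{\mathbb EB_{n+1}-B_n}h\le\langle\nabla\psi_t(y)\cdot e\rangle+\int\big(|\nabla\psi_t|^2-\partial_t\psi_t\big)dP_n+C(h/\delta+\hat\varepsilon).
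$$

For KL, $g\nabla_\Sigma\phi=\nabla_\Sigma g$. By (9), the first term on the right is $\int g\,\mathcal L\psi_t\,dQ+O(W+\hat\varepsilon)$. By (20), the second is $-\int g\,\mathcal L\psi_t\,dQ+O(W+\hat\varepsilon)$. The two integrals cancel, and (21) bounds $W$ by $C(B_n+C\hat\varepsilon)$.

By (7), $B_0\le C(W_1(P_0,\rho_0)+\hat\varepsilon)$. Gronwall's lemma therefore gives

$$\mathbb E(B_n+C\hat\varepsilon)\le C\big(W_1(P_0,\rho_0)+h/\delta+\varepsilon\big).$$

Finally, Pinsker's inequality gives $W_1(P_n,\rho_t)\le W+C\,D_{\rm KL}(g\hat Q\|\hat\rho)^{1/2}+C\hat\varepsilon$, and (21) concludes the proof. $\square$

## 6. Freezing and memorization when the particles outnumber the data

Let $\mu$ be compactly supported, and let $\phi_\mu$ be a discriminator for $(\mu,Q)$. The failure of $\phi_\mu$ to be optimal for another measure $P$ is measured by

$$
\mathcal G(P)=D(P\|Q)-\int\phi_\mu\,dP+\int f^*(\phi_\mu)\,dQ\ \ge0 .
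$$

**Theorem 6 (The discriminator freezes).** *Let the initial particles lie in $\operatorname{supp}\mu$, and use rule (5) or the mean rule. For $T\ge1$ put*

$$
\vartheta=\frac{TN}M+\big(TN\Delta t^k\big)^{1/(k+1)}+\mathbb EW_1(P_0,\mu)+\mathbb EW_1(\hat Q,Q).
$$

*If $\vartheta\le c$, then*

$$
\mathbb E\max_{n\Delta t\le T}\mathcal G(P_n)\le C\vartheta, \tag{22}
$$

$$
\Delta t\sum_{(n+1)\Delta t\le T}\mathbb E\,P_n\Big(\min_j|\cdot-x_j|>2L\Delta t\Big)\le\frac{D(\mu\|Q)}{L^2}+C\vartheta. \tag{23}
$$

*The constants may also depend on $\operatorname{supp}\mu$.*

By (23), the average particle spends all but a bounded amount of time within two steps of a data point.

*Proof.* Put $\tau=(TNh^k)^{1/(k+1)}$ and $a=h/\tau$. Then $h\le\tau\le1/12$. Call a data point *isolated* if no other data point lies within distance $a$ of it. Let $\mathcal X$ be the set of isolated points, and let $\hat\nu$ be the fraction of data points that are not isolated. By (G1), $T\,\mathbb E\hat\nu\le CTNa^k=C\tau$.

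Set $\varphi(y)=\min\{h,\operatorname{dist}(y,\mathcal X)\}$. Let $u$ be any 1-Lipschitz function that is constant on each ball $\bar B(x,3h)$, $x\in\mathcal X$. We claim that a particle with a single ray, ending at $x\in\mathcal X$, satisfies

$$
|y'-x|-|y-x|\le(\varphi+u)(y')-(\varphi+u)(y). \tag{24}
$$

There are three cases.

- If $|y-x|\le h$, then $|y'-x|\le h$. Here $\varphi=|\cdot-x|$ and $u$ is constant, so equality holds.
- If $|y-x|>h$ and $\operatorname{dist}(y,\mathcal X)\le2h$, the left side is $-h$. The value of $u$ is unchanged, and $\varphi$ drops by at most $h$.
- If $\operatorname{dist}(y,\mathcal X)>2h$, the left side is again $-h$. The value of $\varphi$ is unchanged, and $u$ drops by at most $h$.

The plan has at most $M+N$ rays, so at most $N$ particles have more than one. Rays ending outside $\mathcal X$ carry mass at most $C\hat\nu$, because $g\le C$. For any ray of these remaining particles, (24) fails by at most $3h$.

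Use the old plan as a competitor in (3) at each step, and sum over the steps. Since $0\le\varphi\le h$, for $n\Delta t\le T$ we obtain

$$
E(Y_n)-\int u\,dP_n\le E(Y_0)-\int u\,dP_0+h+CT\Big(\frac NM+\hat\nu\Big). \tag{25}
$$

When $u=0$, the third case of (24) holds with slack $h$. Keeping this slack, and using $E\ge0$ and (7), proves (23).

To prove (22), define a map $\Psi$ that is the identity outside the disjoint balls $B(x,a/2)$, $x\in\mathcal X$. Inside each ball it acts radially, sending radius $s$ to $(s-3h)_+/(1-6\tau)$. The map $\Psi$ has Lipschitz constant at most $(1-6\tau)^{-1}$ and moves points by at most $3h$.

Hence $u=(1-6\tau)\,\phi_\mu\circ\Psi$ is admissible in (25). It is within $C\tau$ of $\phi_\mu$ on a fixed ball containing all the particles. Inserting it in (25), and using (7) and $\mathcal G(\mu)=0$, proves (22). $\square$

*Proof of Theorem 1.* For every $k\ge3$ we have $\kappa_M\ll M^{-4/(3k)}\ll M^{-1/k}$. Thus (a) follows from Theorem 4.

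For (b), take $T=\max\{1,n\Delta t\}$. Since $\Delta t^k\le1/M$, we have $\vartheta\to0$, and so $\mathcal G(P_n)\to0$ in probability. If $\gamma=gQ$ is the proximal point of a measure $P$, then

$$
\mathcal G(P)=\Big[LW_1(P,\gamma)-\int\phi_\mu\,d(P-\gamma)\Big]+\int\big[f(g)-g\phi_\mu+f^*(\phi_\mu)\big]dQ. \tag{26}
$$

Both brackets are nonnegative. So $\mathcal G(P)=0$ forces $g=G(\phi_\mu)$, that is, $\gamma=\gamma_\mu$. In that case $D(P\|Q)\ge D_f(\gamma_\mu\|Q)$. The functionals $\mathcal G$ and $D(\cdot\|Q)$ are continuous on the compact set of probability measures on a closed ball, and the lower bound follows.

Finally, suppose $D_f(\gamma_\mu\|Q)=0$. Then $\gamma_\mu=Q$ and $\phi_\mu=f'(1)$ on $\Sigma$. By (1),

$$LW_1(\mu,Q)=\int(\phi_\mu-f'(1))\,d\mu\le L\int\operatorname{dist}(y,\Sigma)\,d\mu .$$

The reverse inequality always holds. $\square$

**Remark 3 (Two limits from one source).** Let $\mu=\rho_0$ be as in Theorem 5. Then $\phi_\mu$ can be taken $L'$-Lipschitz with $L'<L$, and $\gamma_\mu=\mu$. By (26), $\mathcal G$ vanishes only at $\mu$. With the initialization and step size of Theorem 1, under either rule and for each fixed $t\le T$,

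$$
P_{\lfloor t/\Delta t\rfloor}\longrightarrow
\begin{cases}\rho_t&\text{if }M/N\to0,\\ \rho_0&\text{if }M/N\to\infty,\end{cases}
$$

in $W_1$, in probability. In the first regime GPA solves the Fokker–Planck equation on a manifold it knows only through samples. In the second, the particle distribution does not move.

**Remark 4 (Scope).** We do not identify the limit when $M/N$ tends to a positive constant. Theorem 6 says nothing about times of order $M/N$ or longer, or about steps larger than the data spacing $N^{-1/k}$. Theorem 4 uses the random choice in (5), and we do not prove it for the mean rule. The experiments in [1] use small data sets and neural discriminators, so they lie outside our setting. Theorem 6 shows that the ratio $M\gg N$ alone does not guarantee the sample diversity observed there.

## Supplementary Materials

### SM1. Proof of Lemma 1

Since $m(|x-z|>r)\le C\hat\varepsilon$, the bound on $\langle|x-z|\rangle$ is immediate. For the other bounds in (8) we may restrict to $|x-z|\le r$.

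Let $\varrho(z)=\min_i|z-y_i|$. By (G1), $\mathrm{vol}\{\varrho\le s\}\le C\min\{1,Ms^k\}$. Therefore

$$
\int_{\Sigma'}\varrho^{-1}\,d\mathrm{vol}\le C/\delta. \tag{27}
$$

If $|x-z|\le r$, then $\min\{1,h/|x-y|\}\le2(h+r)/\varrho(z)$. With (27) and $r/\delta=\varepsilon$, this proves the last bound in (8).

For the gradient bound we may assume that $r$ is small, since $\hat\varepsilon\ge r$. Work in a chart $\Theta$, with a smooth cutoff $\chi\ge0$ supported in the open cube. Choose the cutoffs so that the sets $\Theta(\{\chi=1\})$ cover $\Sigma$. Put

$$F=\phi\circ\Theta,\qquad K_r(u)=r+\min\{1,r/\varrho(\Theta(u))\}.$$

Let $u\in\operatorname{supp}\chi$ be a point where $F$ is differentiable and $z=\Theta(u)$ is not a particle. This holds for almost every $u$. A ray ending within $r$ of $z$ ends at some $\Theta(u')$ with $|u'-u|\le C_0r$. Let $e$ be its direction, and set

$$a=\nabla F(u),\qquad a'=-D\Theta(u')^{\mathsf T}e.$$

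At both $\Theta(u)$ and $\Theta(u')$, $\phi$ is touched from below by a cone with vertex at a particle. By (6), for $w\in B(u,2C_0r)$,

$$
F(w)\ge F(u)+a\cdot(w-u)-CrK_r(u),\qquad F(w)\ge F(u')+a'\cdot(w-u')-CrK_r(u).
$$

Use the first inequality at $w=u'$ inside the second, and then take the larger of the two lower bounds. This gives

$$
F(w)-F(u)-a\cdot(w-u)+CrK_r(u)\ge\big((a'-a)\cdot(w-u')\big)_+ .
$$

Let $\mathsf A$ denote averaging over balls of radius $2C_0r$. Since $B(u,2C_0r)\supset B(u',C_0r)$, averaging in $w$ yields

$$
c\,r\,|a'-a|\le\mathsf AF(u)-F(u)+CrK_r(u).
$$

The right side does not depend on the ray, and by the first touching inequality it is nonnegative almost everywhere on $\operatorname{supp}\chi$. By symmetry of $\mathsf A$,

$$\int\chi\,(\mathsf AF-F)=\int F\,(\mathsf A\chi-\chi)\le Cr^2.$$

By (27), $\int\chi K_r\le Cr/\delta$. Moreover $|\nabla_\Sigma\phi(z)+\Pi_ze|\le C(|a-a'|+r)$, and the law of $z$ is at most $CQ$. Summing over the charts bounds the contribution of $\{|x-z|\le r\}$ by $Cr/\delta=C\varepsilon$. This proves (8).

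Since $\xi$ is tangent, (8) gives

$$
\langle\xi(x)\cdot e\rangle=-\int g(x)\,\xi(z)\cdot\nabla_\Sigma\phi(z)\,d\omega+O(K\hat\varepsilon).
$$

If $g(z)\ge1/2$, then $|g(x)-g(z)|\le C|x-z|$. Indeed, $g$ is bounded on $\Sigma$, and $G$ is Lipschitz on $[f'(1/4),\,f'(1)+\operatorname{diam}\Sigma]$. For KL the same bound holds at every $z\in\Sigma$. Replacing $g(x)$ by $g(z)$ proves (9). $\square$

### SM2. Proof of Lemma 2

Only the values of $u$ on $\bar B(0,2)$ matter, and we may assume $u(0)=0$. These functions form a compact set in the uniform norm.

Fix one of them, $u_0$. By Rademacher's theorem, for all small $\sigma\le\beta$, $u_0$ is within $\beta\sigma/2$ of its linearization on $B(w,\sigma)$ for every $w\in B(0,1)$ outside a set of measure at most $\beta$. There is also a differentiability point in $B(0,1)$ at which $|\nabla u_0|\ge\frac13\operatorname{osc}_{B(0,1)}u_0$. After decreasing $\sigma$, we may count it among the good points.

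The same $\sigma$ and the same affine functions work for every $u$ with $\|u-u_0\|_\infty<\beta\sigma/2$. Finitely many such neighborhoods cover the compact set. Take $\sigma_0$ to be the least of the corresponding radii. $\square$
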